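# The Gradient of Optimally Weighted MMD: A Short Proof via a Frozen Witness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted quantization under the maximum mean discrepancy (MMD) becomes a problem in the nodes alone once the weights are chosen optimally. Belhadji, Sharp, and Marzouk computed the gradient of this reduced objective, and concluded that their *mean shift interacting particles* (MSIP) algorithm is a preconditioned gradient descent. We give a short proof of their theorem in full generality. Freezing the MMD witness function gives a one-line lower bound that touches the objective at the current configuration, and the gradient can be read off this bound. We compute no derivative of the kernel matrix, its inverse, the weights, or the pairwise interaction energy. The feature map need not be differentiable.

## 1 INTRODUCTION

Quantization, clustering, and quadrature all replace a probability measure $\pi$ by a few weighted atoms. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$, one way to measure the resulting error is

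$$
\mathrm{MMD}(\pi,\mu):=\sup_{\|g\|_{\mathcal H}\le 1}\Big|\int g\,\mathrm d\mu-\int g\,\mathrm d\pi\Big|.
$$

Optimizing over real weights leaves a function of the nodes $Y=(y_1,\dots,y_M)$,

$$
F_M(Y):=\inf_{w\in\mathbb R^M}\frac12\,\mathrm{MMD}^2\Big(\pi,\sum_{i=1}^M w_i\delta_{y_i}\Big).
$$

The main theorem of Belhadji et al. (2025, Theorem 3.4) writes $\nabla F_M(Y)$ as a matrix times $Y-\Psi_{\mathrm{MSIP}}(Y)$, where $\Psi_{\mathrm{MSIP}}$ is a multi-particle version of the mean shift map. Their proof is an entrywise matrix calculation. The standard shortcut is an envelope argument, which holds the *weights* fixed and differentiates a double sum over pairs of nodes. We hold the *test function* fixed instead. This leaves a single sum, in which one fixed function is evaluated at each node.

This note makes two **contributions**:

- We bound $F_M$ from below by an expression that is exact at any prescribed configuration with invertible kernel matrix. The bound requires no smoothness.
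- We deduce the theorem from this bound, using only the product rule and the vanishing of a gradient at a minimum.

Section 2 recalls the setting and the earlier proofs. Section 3 states the results, and Section 4 assesses what has been simplified. Appendix A contains the proofs.

**Notation.** The kernel of $\mathcal H$ is $\kappa:\mathcal X\times\mathcal X\to\mathbb R$, where $\mathcal X\subset\mathbb R^d$. A configuration $Y\in\mathcal X^M$ is viewed as an $M\times d$ matrix with rows $y_i$, and $\nabla F_M(Y)$ has rows $\nabla_{y_i}F_M(Y)$. We write $K(Y):=(\kappa(y_i,y_m))_{i,m}$, and $\nabla_2\kappa$ for the gradient in the second argument. All sums run from $1$ to $M$.

## 2 BACKGROUND AND RELATED WORK

For $F_M$ to be finite, integration against $\pi$ must be a bounded functional on $\mathcal H$. Testing against $\kappa(\cdot,y)$ shows that its Riesz representer is the kernel mean embedding $v_0(y):=\int\kappa(x,y)\,\mathrm d\pi(x)$. Hence

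$$
\mathrm{MMD}\Big(\pi,\sum_m w_m\delta_{z_m}\Big)=\Big\|\sum_m w_m\kappa(z_m,\cdot)-v_0\Big\|_{\mathcal H}.
$$

When $K(Z)$ is invertible, define the weights and the *witness function* of the configuration $Z$ by

$$
\hat w(Z):=K(Z)^{-1}\big(v_0(z_i)\big)_{i},\qquad f_Z:=\sum_m\hat w_m(Z)\,\kappa(z_m,\cdot)-v_0 .
$$

The linear system defining $\hat w(Z)$ says exactly that the witness vanishes at its own nodes:

$$
f_Z(z_i)=0,\qquad i=1,\dots,M. \tag{1}
$$

So $f_Z$ is orthogonal to every $\kappa(z_i,\cdot)$, and changing the weights can only increase its norm. Therefore

$$
2F_M(Z)=\|f_Z\|_{\mathcal H}^2=-\langle f_Z,v_0\rangle_{\mathcal H}=\|v_0\|_{\mathcal H}^2-\sum_i\hat w_i(Z)\,v_0(z_i). \tag{2}
$$

These are the standard facts of optimal kernel quadrature, and they are all that we use.

### 2.1 Mean shift interacting particles

Like classical mean shift (Fukunaga and Hostetler, 1975), MSIP requires a kernel whose gradient points along $x-y$.

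**Assumption 2.1.** We have $\kappa\in\mathcal C^1$ and $\nabla_2\kappa(x,y)=(x-y)\,\bar\kappa(x,y)$ on $\mathcal X\times\mathcal X$, for some symmetric real function $\bar\kappa$.

Put $\bar K(Y):=(\bar\kappa(y_i,y_m))_{i,m}$ and $W(Y):=\operatorname{diag}\hat w(Y)$. Let $\hat v_1(Y)\in\mathbb R^{M\times d}$ have rows

$$
(\hat v_1(Y))_{i,:}:=\nabla v_0(y_i)+y_i\sum_m\hat w_m(Y)\,\bar\kappa(y_m,y_i). \tag{3}
$$

This definition presupposes that $v_0$ is differentiable at the nodes, and we keep that convention. It holds automatically for empirical $\pi$. In general, Belhadji et al. (2025) obtain it by differentiating under the integral with $\nabla\kappa$ bounded. We have no other use for such a bound.

When $W(Y)$ and $\bar K(Y)$ are invertible, the MSIP map is

$$
\Psi_{\mathrm{MSIP}}(Y):=W(Y)^{-1}\bar K(Y)^{-1}\hat v_1(Y).
$$

Belhadji et al. (2026) study a regularized version for the squared exponential kernel.

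### 2.2 Earlier derivations of the gradient

Optimality conditions for the nodes of a kernel quadrature go back to Larkin (1970). See Oettershagen (2017, Section 5.1.3) and Karvonen et al. (2019, Section 3.5) for later accounts. We know of three routes to $\nabla F_M$.

**Matrix calculus.** One differentiates the closed form (2) using the formula for the derivative of $K^{-1}$, and then works out the entries of the derivative of $K$. This is the method of Belhadji et al. (2025, Appendix D.4) and, for $d=1$, of Karvonen et al. (2019, proof of Proposition 4).

**Frozen weights.** One writes $F_M(Z)=L(\hat w(Z),Z)$, where

$$
L(w,Z)=\frac12\sum_{i,m}w_iw_m\kappa(z_i,z_m)-\sum_iw_iv_0(z_i)+\frac12\|v_0\|_{\mathcal H}^2 .
$$

The chain rule or an envelope theorem (Danskin, 1967) then removes the dependence through $\hat w$. It remains to differentiate the double sum. Each node occurs in a row, a column, and a diagonal term, and these contributions are merged using the symmetry of $\kappa$. For $d=1$, Logarajah et al. (2026, Sections 3 and 4) express the partial derivatives of the joint objective through the witness, and state the resulting stationarity conditions for $F_M$. This is the simplest earlier route we know that covers all of Assumption 2.1.

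**Variable projection.** Following Golub and Pereyra (1973), one differentiates the residual $f_Z$ as a vector of $\mathcal H$, and discards the derivatives of the weights by orthogonality. This is brief, but it requires $y\mapsto\kappa(y,\cdot)$ to be differentiable in $\mathcal H$, which Assumption 2.1 does not imply. For example, the positive definite kernel $\kappa(x,y)=\exp(-\|x-y\|^{3/2})$ satisfies the assumption, with $\bar\kappa=\frac32\|x-y\|^{-1/2}\kappa$ off the diagonal and any value on it. Yet $\|\kappa(y+h,\cdot)-\kappa(y,\cdot)\|_{\mathcal H}\sim\sqrt2\,\|h\|^{3/4}$ as $h\to0$.

*Table 1: Routes to the gradient of $F_M$.*

| Route | Object whose derivative is computed | Is $\kappa\in\mathcal C^1$ enough? |
|---|---|---|
| Matrix calculus | the matrices $K(Z)$ and $K(Z)^{-1}$ | yes |
| Frozen weights | a double sum over pairs of moving nodes | yes |
| Variable projection | the $\mathcal H$-valued map $Z\mapsto f_Z$ | no |
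| Frozen witness (this note) | one fixed function $f_Y:\mathcal X\to\mathbb R$ | yes |

### 2.3 Freezing the test function

The ingredients of our argument are classical. Comparing an optimal value with a function that touches it is the mechanism behind envelope theorems (Milgrom and Segal, 2002). Arjovsky et al. (2017, Theorem 3) apply it to the optimal test function of the Wasserstein distance. The witness (Gretton et al., 2012) is the first variation of $\frac12\mathrm{MMD}^2$ (Arbel et al., 2019), and (1) is the orthogonality used in variable projection. Our contribution is to combine these so that (1) acts on scalars, and nothing is differentiated in $\mathcal H$. We are not aware of an earlier proof of the formula for $\nabla F_M$ along these lines.

## 3 MAIN RESULTS

We first state the lower bound, and then the theorem that follows from it.

### 3.1 A lower bound from a frozen witness

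**Proposition 3.1.** *If $K(Y)$ and $K(Z)$ are invertible, then*

$$
F_M(Z)-F_M(Y)\ \ge\ \sum_i\hat w_i(Z)\,f_Y(z_i). \tag{4}
$$

The proof is in Appendix A.1. Both sides of (4) vanish at $Z=Y$. On the right, each weight multiplies a factor that vanishes there, so the variation of the weights has no effect to first order.

### 3.2 MSIP as a preconditioned gradient descent

**Theorem 3.2** (Belhadji et al., 2025, Theorem 3.4). *Suppose that Assumption 2.1 holds and that $Y\in\mathcal X^M$ satisfies $\det K(Y)>0$. Then $F_M$ is differentiable at $Y$, and*

$$
\nabla F_M(Y)=W(Y)\big(\bar K(Y)W(Y)Y-\hat v_1(Y)\big). \tag{5}
$$

*If moreover $P(Y):=W(Y)\bar K(Y)W(Y)$ is invertible, then*

$$
\nabla F_M(Y)=P(Y)\big(Y-\Psi_{\mathrm{MSIP}}(Y)\big). \tag{6}
$$

Appendix A.2 proves the theorem for gradients in the usual sense, that is, with nodes interior to $\mathcal X$. Appendix A.3 shows that (4) also gives it at boundary nodes of an arbitrary set $\mathcal X$. In (5), the weights may be negative or zero and $\bar K(Y)$ may be singular.

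By (6), the damped MSIP update $(1-\eta)Y+\eta\Psi_{\mathrm{MSIP}}(Y)$ equals the preconditioned gradient step $Y-\eta P(Y)^{-1}\nabla F_M(Y)$.

## 4 DISCUSSION

Compared with the original proof, inequality (4) replaces the entire matrix calculation. The envelope argument is already short, so the saving there is smaller. We remove its one substantial computation, the differentiation of the interaction energy: the row, column, and diagonal terms never arise. Compared with variable projection, we keep the brevity and drop the extra smoothness.

The proof also explains the form of (5). The matrix $\bar KWY-\hat v_1$ lists the gradients of the witness at the nodes, and the function $\bar\kappa$ serves only to rewrite these gradients. Like the original theorem, our result says nothing about configurations with singular $K(Y)$, such as colliding nodes.

## References

Arbel, M., Korba, A., Salim, A., and Gretton, A. (2019). Maximum mean discrepancy gradient flow. *Advances in Neural Information Processing Systems*, 32.

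Arjovsky, M., Chintala, S., and Bottou, L. (2017). Wasserstein generative adversarial networks. *International Conference on Machine Learning*.

Belhadji, A., Sharp, D., and Marzouk, Y. (2025). Weighted quantization using MMD: From mean field to mean shift via gradient flows. arXiv:2502.10600.

Belhadji, A., Sharp, D., and Marzouk, Y. (2026). To discretize continually: Mean shift interacting particle systems for Bayesian inference. arXiv:2605.14142.

Danskin, J. M. (1967). *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer.

Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 21:32–40.

Golub, G. H. and Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10:413–432.

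Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773.

Karvonen, T., Kanagawa, M., and Särkkä, S. (2019). On the positivity and magnitudes of Bayesian quadrature weights. *Statistics and Computing*, 29. arXiv:1812.08509.

Larkin, F. M. (1970). Optimal approximation in Hilbert spaces with reproducing kernel functions. *Mathematics of Computation*, 24:911–921.

Logarajah, T. J., Knoblauch, J., and Sharrock, L. (2026). On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, 70:583–601.

Oettershagen, J. (2017). *Construction of Optimal Cubature Algorithms with Applications to Econometrics and Uncertainty Quantification*. PhD thesis, University of Bonn.

## A Proofs

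### A.1 Proof of Proposition 3.1

Any $a,b\in\mathcal H$ satisfy $\frac12\|b\|^2-\frac12\|a\|^2\ge\langle a,b-a\rangle$, since the difference is $\frac12\|b-a\|^2$. By (2) and the reproducing property,

$$
F_M(Z)-F_M(Y)\ \ge\ \langle f_Y,f_Z-f_Y\rangle_{\mathcal H}=\sum_i\hat w_i(Z)f_Y(z_i)-\sum_i\hat w_i(Y)f_Y(y_i).
$$

The last sum is zero by (1). $\qquad\blacksquare$

### A.2 Proof of Theorem 3.2

For $Z$ near $Y$, the matrix $K(Z)$ is invertible. By Cramer's rule and (2), $\hat w$ and $F_M$ are differentiable at $Y$.

The left side of (4) minus the right side is nonnegative and vanishes at $Z=Y$, so the two sides have the same gradient there. Since $f_Y$ vanishes at every node of $Y$, the product rule gives

$$
\nabla_{y_i}F_M(Y)=\hat w_i(Y)\,\nabla f_Y(y_i). \tag{7}
$$

Now omit the argument $Y$ from weights and matrices. By Assumption 2.1 and (3),

$$
\nabla f_Y(y_i)=\sum_m\hat w_m\,(y_m-y_i)\,\bar\kappa(y_m,y_i)-\nabla v_0(y_i)=\big(\bar KWY-\hat v_1\big)_{i,:}.
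$$

This proves (5). If $P=W\bar KW$ is invertible, then so are $W$ and $\bar K$, and $P\,\Psi_{\mathrm{MSIP}}=W\hat v_1$. This gives (6). $\qquad\blacksquare$

### A.3 Boundary nodes

At boundary points, we understand differentiability of $\kappa$, $v_0$, and $F_M$ as a first-order expansion within their domains. Interiority was used only to obtain (7). To do without it, apply (4) a second time with $Y$ and $Z$ exchanged. Together with (1), this gives

$$
\sum_i\hat w_i(Z)\big[f_Y(z_i)-f_Y(y_i)\big]\ \le\ F_M(Z)-F_M(Y)\ \le\ \sum_i\hat w_i(Y)\big[f_Z(z_i)-f_Z(y_i)\big].
$$

Let $Z\to Y$ in $\mathcal X^M$, so that $\hat w(Z)\to\hat w(Y)$. Expanding $\kappa$ at $(y_m,y_i)$ gives

$$
\kappa(x,z_i)-\kappa(x,y_i)=\langle\nabla_2\kappa(y_m,y_i),z_i-y_i\rangle+o(\|Z-Y\|)\qquad\text{for }x\in\{y_m,z_m\}.
$$

With the expansion of $v_0$ at $y_i$, both brackets therefore equal $\langle\nabla f_Y(y_i),z_i-y_i\rangle+o(\|Z-Y\|)$. So both bounds equal $\sum_i\hat w_i(Y)\langle\nabla f_Y(y_i),z_i-y_i\rangle+o(\|Z-Y\|)$, which proves (7). $\qquad\blacksquare$
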